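\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Vup}{\overline{V}}
\newcommand{\Vlo}{\underline{V}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}

\title{Minimax-Optimal Multi-Agent RL for Any Number of Players,\\ and the Price of Online Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to learn equilibria of a general-sum Markov game with $m$ players, $S$ states, horizon $H$, and $A_i$ actions for player $i$. We give an algorithm that finds a Markov $\eps$-approximate coarse correlated equilibrium (CCE) from
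\[
\Ot\Big(\frac{H^4S\max_i A_i}{\eps^2}\Big)
\]
calls to a simulator, for every $\eps\in(0,H]$. This replaces the factor $\sum_iA_i$ of Li, Chi, Wei and Chen (2022) by $\max_iA_i$, and is minimax-optimal up to logarithmic factors for every $m$. The simulator is queried only at states that have already been reached. Without a simulator, the same method finds a non-Markov CCE, or a Markov Nash equilibrium of a two-player zero-sum game, in $\Ot(H^4S\max_iA_i/\eps^2)$ episodes. This is a factor $H$ fewer than V-learning. Both results extend to correlated equilibria. Finally, we show that with many players and small $\eps$, learning a \emph{Markov} CCE online requires $\widetilde\Omega(H^4S^2\max_iA_i/\eps^2)$ episodes. The upper bounds rest on a high-probability bandit regret bound that involves only the variance of the payoffs the learner receives.
\end{abstract}

\noindent\textbf{Keywords:} Markov games, sample complexity, coarse correlated equilibrium, local access, online exploration, adversarial bandits

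\section{Introduction}

In multi-agent reinforcement learning, several players with different objectives act in a common unknown environment, usually modeled as a Markov game. Nash equilibria (NE) are hard to compute outside special cases such as two-player zero-sum games \cite{DGP}. The usual targets are therefore coarse correlated equilibria (CCE) and correlated equilibria (CE). We ask how much data these targets require. Throughout, $A=\max_iA_i$.

\paragraph{Example: what is known about learning a CCE.}
\begin{itemize}
\item \emph{With a generative model.} The Q-FTRL algorithm of Li, Chi, Wei and Chen \cite{LCWC} finds a Markov $\eps$-CCE from $\Ot(H^4S\sum_iA_i/\eps^2)$ samples. Their lower bound is of order $H^4SA/\eps^2$. The two differ by a factor of up to $m$, because each player draws her own samples.
\item \emph{With online exploration.} V-learning \cite{BJY,JLWY,SMB} shares every sample among all players. It uses $\Ot(H^5SA/\eps^2)$ episodes of $H$ samples each, and its output is not Markov. For a Markov CCE the best bound is $\Ot(H^6S^2A/\eps^2)$ \cite{WLBJ,CZD}, improving on \cite{DGZ}.
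\end{itemize}

\paragraph{Key issues and our main contributions.}
These bounds leave two questions open, both raised in \cite{LCWC}.
\begin{center}
\emph{\textbf{Question:} is the rate $H^4SA/\eps^2$ attainable when the number of players is large?}\\[3pt]
\emph{\textbf{Question:} is it attainable under weaker sampling protocols?}
\end{center}
The answer to the first is yes. The answer to the second is yes under local access, and no for Markov CCE under online exploration. The table lists our results next to the best earlier bounds we know that avoid the product $\prod_iA_i$. Logarithmic factors and the common factor $\eps^{-2}$ are omitted.
\begin{center}
\begin{tabular}{llll}
\toprule
Protocol (unit) & Target & Earlier & This paper\\
\midrule
generative (samples) & Markov CCE & $H^4S\sum_iA_i$ \cite{LCWC} & $H^4SA$ (optimal)\\
local access (samples) & Markov CCE & $m^2H^6S^2A^2$ \cite{Fan} & $H^4SA$ (optimal)\\
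either (samples) & CE & $H^6SA^2$ \cite{JLWY} & $H^4SA^2$ (Markov)\\
online (episodes) & CCE, zero-sum NE & $H^5SA$ \cite{JLWY} & $H^4SA$\\
online (episodes) & CE & $H^5SA^2$ \cite{JLWY} & $H^4SA^2$\\
online (episodes) & Markov CCE, lower bound & $H^3SA$ \cite{DMKV} & $H^4S^2A$\\
\bottomrule
\end{tabular}
\end{center}
(Any online bound, multiplied by $H$, also applies under local access.) Three ingredients give these results.
\begin{itemize}
\item If one sample serves all players, then each player has only bandit feedback. We prove a high-probability regret bound for this feedback whose variance term can be computed from the observed payoffs.
\item Under local access, we solve a newly found state at once and then prolong the interrupted computation. This avoids both restarts and a burn-in cost.
\item For the lower bound, we build games in which a Markov CCE can be found only by solving about $SH$ search problems in sequence. Each takes about $H^3SA/\eps^2$ episodes.
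\end{itemize}

\paragraph{Other related works.}
From \cite{LCWC} we take bonuses that are linear in a variance, together with the telescoping argument that sums them. Shared bandit feedback, the non-Markov output policy, and the use of monotone value estimates in zero-sum games come from V-learning \cite{BJY,JLWY}. Stages that grow by a factor $1+1/H$ are due to \cite{ZZJ} and were brought to V-learning in \cite{MYZB}. Recently, Wang \cite{Wang26} used shared simulator samples to obtain a dependence on $\max_iA_i$ in robust games, at rate $\eps^{-4}$. Variance-matching bonuses for single-agent adversarial MDPs appear in \cite{SCM}.

Our bandit algorithm combines known devices. The log-barrier can produce a negative term in the largest inverse probability \cite{ALNS}, and Lee et al.\ \cite{LLWZ} used this to prove high-probability small-loss bounds. Theirs is the closest precedent for Theorem~\ref{thm:bandit}. We generate the negative term by an additive bias, as in \cite{FGMZ}. We also use centered estimates with a second-order correction \cite{CMS,WL} and the swap-regret reduction of \cite{BM}.

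\paragraph{Paper organization and notation.}
Section~\ref{sec:model} gives the model, and Section~\ref{sec:alg} the algorithms and main results. Section~\ref{sec:bandit} presents the bandit algorithm, and Section~\ref{sec:proof} proves the upper bounds. The appendices prove the regret bound and the lower bound. We write $[n]=\{1,\dots,n\}$, and $\Ot$ hides factors polylogarithmic in $m,S,A,H,1/\eps,1/\delta$. For a sequence $q=(q_1,\dots,q_n)$ we set
\[
\mu(q)=\frac1n\sum_{k=1}^nq_k,\qquad \sigma^2(q)=\frac1n\sum_{k=1}^n\big(q_k-\mu(q)\big)^2 .
\]

\section{Background and models}\label{sec:model}

\paragraph{Markov games.}
The state space $\cS$ has $S$ elements. At step $h\in[H]$ in state $s$, the players choose a joint action $\mathbf a\in\prod_i[A_i]$. Player $i$ receives $r_{i,h}(s,\mathbf a)\in[0,1]$, and the next state is drawn from $P_h(\cdot\mid s,\mathbf a)$. Both $r$ and $P$ are unknown. A \emph{sample} at $(h,s,\mathbf a)$ reveals the rewards and an independent next state. Play starts in a given set $\cS_1\subseteq\cS$. We normalize two-player zero-sum games so that $r_{1,h}+r_{2,h}=1$.

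\paragraph{Policies and equilibria.}
A policy is a randomized mediator who observes the states and privately recommends an action to each player. It is \emph{Markov} if the recommendation at $(h,s)$ is drawn afresh from a fixed distribution $\pi_h(\cdot\mid s)$ on joint actions.

A \emph{coarse deviation} of player $i$ chooses her action from the current state and the earlier states and joint actions. A \emph{swap deviation} may also use her own recommendations, including the current one. A policy is an $\eps$-CCE (resp.\ $\eps$-CE) if, from every state in $\cS_1$, no player can raise her expected total reward by more than $\eps$ through a coarse (resp.\ swap) deviation. A Markov $\eps$-NE is a Markov $\eps$-CCE in which every $\pi_h(\cdot\mid s)$ is a product distribution. Against a Markov policy some best deviation is Markov. So for $\cS_1=\cS$, our definitions of Markov CCE and NE agree with those of \cite{LCWC}.

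\paragraph{Sampling protocols.}
A \emph{generative model} allows a sample at any $(h,s,\mathbf a)$. Under \emph{local access}, either $h=1$ and $s\in\cS_1$, or $s$ must have been returned by an earlier sample at step $h-1$. A generative model provides local access with $\cS_1=\cS$. Under \emph{online exploration}, $\cS_1=\{s_1\}$ and the learner can only play whole episodes from $s_1$. In all cases the learner controls all players.

\section{Sample-efficient learning with and without a simulator}\label{sec:alg}

\subsection{Algorithm description}

Let $D=A$ when learning a CCE or NE, and $D=A^2$ when learning a CE. Given an integer $K$, set
\begin{equation}\label{eq:par}
T=2SK,\qquad \iota=\log\frac{3mHSA^3T^2}{\delta},\qquad \eta=\frac{\eps}{100H^2}.
\end{equation}
The bonus of a sequence $q$ of length $n$ is
\begin{equation}\label{eq:bonus}
\beta(q)=4\eta\,\sigma^2(q)+\frac{\gamma}{n},\qquad\text{where }\gamma=\frac{13D\iota^2}{\eta}.
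\end{equation}

\paragraph{Blocks.}
A \emph{block} $v$ is a sequence of rounds played at one pair $(h,s)$. Once closed, it carries an upper estimate $\Vup_i(v)$ and a lower estimate $\Vlo_i(v)$ for each player. Every $(h,s)$ with $h\le H+1$ also has an \emph{empty block}, with $\Vup_i=H-h+1$ and $\Vlo_i=0$. The \emph{reference block} at $(h,s)$ is the block most recently closed there, or the empty block if there is none.

When a block is opened, each player starts a fresh copy of the bandit algorithm of Section~\ref{sec:bandit}. She uses its swap mode for a CE and its external mode otherwise. Round $k$ of the block has three steps.
\begin{enumerate}
\item For each $s'$, let $\nxt_k(s')$ be the current reference block at $(h+1,s')$.
\item Each player $i$ independently draws an action from her bandit strategy $\pi_{i,k}$. \emph{One} sample is taken at the resulting joint action, giving rewards $r_{i,k}$ and a state $s'_k$. The block $v'_k=\nxt_k(s'_k)$ is the \emph{successor} of the round.
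\item Player $i$ records $\overline q_{i,k}=r_{i,k}+\Vup_i(v'_k)$ and $\underline q_{i,k}=r_{i,k}+\Vlo_i(v'_k)$. She passes $\overline q_{i,k}$ to her bandit algorithm as the payoff.
\end{enumerate}
When $v$ is closed after $n_v$ rounds, we set
\begin{equation}\label{eq:values}
\Vup_i(v)=\min\{\mu(\overline q_i)+\beta(\overline q_i),\,H-h+1\},\qquad
\Vlo_i(v)=\max\{\mu(\underline q_i)-\beta(\underline q_i),\,0\}.
\end{equation}
All payoffs and estimates at step $h$ lie in $[0,H-h+1]$.

A closed block $v$ defines a policy $\pi^v$ that starts at $(h,s)$. It draws $k\in[n_v]$ uniformly and recommends a joint action from $\prod_i\pi_{i,k}$. On seeing the next state $s'$, it continues with $\pi^{\nxt_k(s')}$. The policy of an empty block is arbitrary.

\paragraph{Algorithm 1 (generative model or local access).}
Call $\textsc{Solve}(1,s)$ for each $s\in\cS_1$, where $\textsc{Solve}(h,s)$ is the following procedure.
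\begin{enumerate}
\item Open a block at $(h,s)$ and set $d=0$.
\item Play a round, and let $s'$ be the sampled state. If $h<H$ and the successor is empty, increase $d$ by one and call $\textsc{Solve}(h+1,s')$.
\item If the block now has $K(1+d)$ rounds, close it and return. Otherwise go to step 2.
\end{enumerate}
Each pair $(h,s)$ is solved at most once. The output is the Markov policy $\widehat\pi_h(\cdot\mid s)=\frac1{n_v}\sum_k\prod_i\pi_{i,k}$, where $v$ is the block closed at $(h,s)$. At unsolved pairs $\widehat\pi$ is uniform. The counters $d$ at any one step sum to at most $S$, so at most $2HSK$ samples are drawn.

\paragraph{Algorithm 2 (online exploration).}
Play $K$ episodes. Each visit to $(h,s)$ is one round of the block that is open there. The successive blocks at $(h,s)$ have lengths $n_1=H$ and $n_{j+1}=n_j+\lfloor n_j/H\rfloor$. The output policy draws one of the $K$ episodes uniformly and runs $\pi^v$, where $v$ was the reference block at $(1,s_1)$ when that episode began.

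\paragraph{Output for zero-sum games.}
After either algorithm, define a Markov product policy as follows. For each $i\in\{1,2\}$ and each $(h,s)$, take a closed or empty block at $(h,s)$ that minimizes $\Vup_i$. The \emph{opponent} of $i$ plays the average of her strategies in that block, or plays uniformly if it is empty.

\subsection{Main results}

In the first two theorems, $\eps\in(0,H]$, $\delta\in(0,1)$, and $c_{\mathsf k}$ is a large enough universal constant.

\begin{theorem}[Generative model and local access]\label{thm:sim}
Let $K\ge c_{\mathsf k}H^3D\iota^2/\eps^2$. With probability at least $1-\delta$, Algorithm 1 returns a Markov $\eps$-CCE in external mode, and a Markov $\eps$-CE in swap mode. Hence $\Ot(H^4SA/\eps^2)$ samples suffice for a CCE, and $\Ot(H^4SA^2/\eps^2)$ for a CE.
\end{theorem}

\begin{theorem}[Online exploration]\label{thm:online}
Let $K\ge c_{\mathsf k}H^4SD\iota^3/\eps^2$. With probability at least $1-\delta$, Algorithm 2 returns an $\eps$-CCE in external mode, and an $\eps$-CE in swap mode. In external mode, on the same event, the output for two-player zero-sum games is a Markov $2\eps$-NE.
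\end{theorem}

\begin{theorem}[Lower bound for learning a Markov CCE online]\label{thm:lower}
There are universal constants $C_0,c_{\mathsf{lb}}>0$ with the following property. Let $S,H,A\ge C_0$ and $2^{-S/C_0}\le\eps\le(SHA)^{-C_0}$. Consider any online learner that plays at most
\[
\frac{c_{\mathsf{lb}}H^4S^2A}{\eps^2\log(1/\eps)}
\]
episodes. Then there is a game with $S$ states, horizon $H$, at most $(SHA)^2$ players and $\max_iA_i=A$ on which the learner outputs a Markov $\eps$-CCE with probability at most $1/2$.
\end{theorem}

\paragraph{Minimax optimality.}
By \cite[Theorem 4]{LCWC}, there are constants $c,c'>0$ such that for every $m\ge2$ and $\eps\le cH$, any estimator using at most $c'H^4SA/\eps^2$ generative samples fails on some game to return an $\eps$-CCE with probability at least $1/4$. Theorem~\ref{thm:sim} matches this up to logarithmic factors. It has no burn-in cost, and $m$ enters only through $\iota$.

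\paragraph{Online sample complexity.}
Theorem~\ref{thm:online} saves a factor $H$ over V-learning for all three equilibrium notions. It remains a factor $H$ above the lower bound of order $H^3SA/\eps^2$ inherited from MDPs \cite{DMKV}. For zero-sum games, the model-based rate $\Ot(H^3SA_1A_2/\eps^2)$ of \cite{LYBJ} is still smaller when $\min\{A_1,A_2\}\ll H$.

\paragraph{The price of a Markov policy.}
In Theorem~\ref{thm:lower}, $\log m=O(\log(SHA))$. So the factor $S^2$ in \cite{WLBJ,CZD} cannot be removed from a bound that is polylogarithmic in $m$. In the regime of the theorem, requiring the online output to be Markov costs a factor $\widetilde\Omega(S)$ over Theorem~\ref{thm:online}. Losing the simulator costs a factor $\widetilde\Omega(SH)$ in samples over Theorem~\ref{thm:sim}.

\section{Regret bounds for bandits via the observed variance}\label{sec:bandit}

\subsection{Setting: adversarial bandits}

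In this section and Appendix~\ref{app:bandit}, $A$ is the number of actions of a single learner. Let $(\cF_k)$ be a filtration, and write $\E_{k-1}=\E[\,\cdot\mid\cF_{k-1}]$. In round $k\le T$ the learner picks an $\cF_{k-1}$-measurable distribution $\pi_k$ with full support. She draws $a_k\sim\pi_k$ and observes a payoff $q_k\in[0,H]$. The pair $(a_k,q_k)$ is $\cF_k$-measurable. The mean payoffs
\[
Q_k(a)=\E[q_k\mid\cF_{k-1},a_k=a]
\]
may depend on the past in any way.

\subsection{The algorithm and its regret}

The algorithm keeps one distribution for each element of a set $\cB$. In \emph{external mode} $\cB$ is a singleton, and in \emph{swap mode} $\cB=[A]$. Put $D=|\cB|A$. Let $\Omega$ be the set of distributions on $[A]$ with all entries at least $1/(AT)$. Start from $U_0=\rho_0=0$ in $\mathbb R^{\cB\times[A]}$. Round $k$ is as follows.
\begin{enumerate}
\item For each $b\in\cB$, compute
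$p_k(\cdot\mid b)=\arg\max_{p\in\Omega}\{\langle p,U_{k-1}(b,\cdot)\rangle+\sum_a\log p(a)\}$.
\item In external mode let $w_k=1$. In swap mode let $w_k$ be the stationary distribution of the stochastic matrix $p_k$. Play $\pi_k=\sum_bw_k(b)p_k(\cdot\mid b)$. In swap mode this gives $\pi_k=w_k$.
\item Let $c_k$ be the mean of $q_1,\dots,q_{k-1}$, with $c_1=0$. Set
\[
x_k=\eta(q_k-c_k),\quad I_k(b,a)=\frac{w_k(b)\one\{a_k=a\}}{\pi_k(a)},\quad \rho_k(b,a)=\max_{j\le k}\frac1{p_j(a\mid b)},
\]
and update
\[
U_k=U_{k-1}+\frac{x_k+x_k^2}{8\iota}\,I_k+\frac{\rho_k-\rho_{k-1}}4 .
\]
\end{enumerate}

\begin{theorem}\label{thm:bandit}
Let $0<\eta\le1/(2H)$ and $\iota\ge1+\log(AT)$, and define $\beta$ by \eqref{eq:bonus}. With probability at least $1-2A^3Te^{-\iota}$, for all $n\le T$ and all $\phi:\cB\to[A]$,
\begin{equation}\label{eq:up}
\frac1n\sum_{k=1}^n\sum_{b}w_k(b)\,Q_k(\phi(b))\le\mu(q_{1:n})+\beta(q_{1:n}).
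\end{equation}
Moreover, for any adapted sequence $(q_k)$ in $[0,H]$, with probability at least $1-e^{-\iota}$, for all $n\le T$,
\begin{equation}\label{eq:low}
\frac1n\sum_{k=1}^n\E_{k-1}q_k\ge\mu(q_{1:n})-\beta(q_{1:n}).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:bandit}. Theorem~\ref{thm:bandit} is a bandit counterpart of the full-information bound in \cite[Theorem 3]{LCWC}. The right side of \eqref{eq:up} contains no variance of the comparator, so the learner can compute it and use it as a value estimate.

\section{Proof of Theorems~\ref{thm:sim}--\ref{thm:online}}\label{sec:proof}

\subsection{Preliminaries and notation}

Fix a player $i$ and the $j$-th block at $(h,s)$. Let $\cF_{k-1}$ contain everything that happens before its $k$-th round begins. The strategies $\pi_{1,k},\dots,\pi_{m,k}$ and the estimates attached to $\nxt_k(\cdot)$ are $\cF_{k-1}$-measurable. Hence player $i$ faces the problem of Section~\ref{sec:bandit}, with
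\begin{equation}\label{eq:Q}
Q_k(a)=\E\big[r_{i,h}(s,a,\mathbf a_{-i})+\Vup_i(\nxt_k(s'))\big],
\end{equation}
where $\mathbf a_{-i}\sim\prod_{i'\ne i}\pi_{i',k}$ and $s'\sim P_h(\cdot\mid s,a,\mathbf a_{-i})$.

No block has more than $T$ rounds, and rounds that never occur can be padded with zero payoffs. There are at most $mHST$ choices of $(i,h,s,j)$. Apply \eqref{eq:up} to $\overline q_i$ and \eqref{eq:low} to $\underline q_i$ for each choice. By \eqref{eq:par}, all these inequalities hold together with probability at least $1-\delta$. From now on we fix data for which they hold.

\subsection{Main steps}

\paragraph{Step 1: the estimates bracket the true values.}

\begin{lemma}\label{lem:bracket}
For every closed or empty block $v$, player $i$ earns at least $\Vlo_i(v)$ under $\pi^v$. She earns at most $\Vup_i(v)$ under any deviation from $\pi^v$ (coarse in external mode, swap in swap mode).
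\end{lemma}

\begin{proof}
This is trivial for empty blocks. For closed blocks we use backward induction on $h$. Condition on the index $k$, the first recommendation and joint action, and the next state $s'$. The mediator then runs $\pi^{\nxt_k(s')}$ with fresh randomness.

If everyone obeys, the induction hypothesis shows that player $i$ earns at least $\frac1{n_v}\sum_k\E_{k-1}\underline q_{i,k}$. Her reward is also nonnegative, so \eqref{eq:low} gives the first claim.

If she deviates, she earns at most $\Vup_i(\nxt_k(s'))$ after the first step. We may take her first action to be $\phi(b)$ for a deterministic map $\phi$. Here $b$ is the only element of $\cB$ in external mode, and her recommendation in swap mode. Given $k$, the variable $b$ has law $w_k$ and is independent of the other players' actions. By \eqref{eq:Q}, her value is at most the left side of \eqref{eq:up}. It is also at most $H-h+1$.
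\end{proof}

For Algorithm 1, assign the policy $\widehat\pi$ to every empty block. Backward induction then shows that $\pi^v=\widehat\pi$ for every block $v$. Let $v_1$ be the block closed at $(1,s)$, for any given $s\in\cS_1$. For Algorithm 2, let $v_1$ be the random block drawn by the output policy. In both cases Lemma~\ref{lem:bracket} bounds the gain of player $i$ from deviating by
\[
\Delta_i=\E\big[\Vup_i(v_1)-\Vlo_i(v_1)\big].
\]

\paragraph{Step 2: summing the variances.}
Define a Markov chain $v_1,v_2,\dots$ on the recorded data. From a closed block $v_h$, choose one of its rounds uniformly and move to the successor of that round. Stop at the first step $\tau\le H+1$ at which $v_\tau$ is empty. In the rest of this section, $\E$ and $\Prb$ refer to this chain. Put $\Lambda=\E\sum_{h<\tau}1/n_{v_h}$.

\begin{lemma}\label{lem:gap}
$\Delta_i\le48\eta H^2+4\gamma\Lambda+H\,\Prb(\tau\le H)$.
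\end{lemma}

\begin{proof}
Let $V$ be either $\Vup_i$ or $\Vlo_i$. Write $\mu_h,\sigma_h^2,\beta_h$ for the mean, variance and bonus of the corresponding payoffs in $v_h$. Given $v_h$, the first two are the mean and variance of $r+V(v_{h+1})$, where $r$ is the reward in the chosen round.

By \eqref{eq:values}, $|V(v_h)-\mu_h|\le\beta_h$, so $\mu_h^2\ge V(v_h)^2-2H\beta_h$. Also $(r+V(v_{h+1}))^2\le V(v_{h+1})^2+2H$. Therefore
\[
\sigma_h^2\le\E\big[V(v_{h+1})^2\mid v_h\big]-V(v_h)^2+2H+2H\beta_h .
\]
Let $B=\E\sum_{h<\tau}\beta_h$. Summing over $h<\tau$ gives $\E\sum_{h<\tau}\sigma_h^2\le3H^2+2HB$. By \eqref{eq:bonus},
\[
B\le12\eta H^2+8\eta HB+\gamma\Lambda .
\]
Since $8\eta H\le1/2$, we get $B\le24\eta H^2+2\gamma\Lambda$.

The sequences $\overline q_i$ and $\underline q_i$ contain the same rewards. So $(\Vup_i-\Vlo_i)(v_h)$ is at most $\E[(\Vup_i-\Vlo_i)(v_{h+1})\mid v_h]$ plus the two bonuses. Finally, $(\Vup_i-\Vlo_i)(v_\tau)\le H\one\{\tau\le H\}$. Summing over $h<\tau$ proves the lemma.
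\end{proof}

\paragraph{Step 3: counting blocks.}
We have $48\eta H^2\le\eps/2$ and $H\le\gamma=1300DH^2\iota^2/\eps$. Hence
\begin{equation}\label{eq:final}
\Delta_i\le\frac\eps2+\frac{6500DH^2\iota^2}{\eps}\max\{\Lambda,\Prb(\tau\le H)\}.
\end{equation}

In Algorithm 1, a closed block has $K(1+d)$ rounds. If $h<H$, exactly $d$ of them have an empty successor. So both $\Lambda$ and $\Prb(\tau\le H)$ are at most $H/K$. Then \eqref{eq:final} gives $\Delta_i\le\eps$, which proves Theorem~\ref{thm:sim}.

In Algorithm 2, consider a block $v$ at $(h,s)$ with $h\le H$. Let $N(v)$ count the episodes that arrive at $(h,s)$ while $v$ is the reference block there. All these visits belong to the next block. So $N(v)\le(1+1/H)n_v$ if $v$ is closed, and $N(v)\le H$ if $v$ is empty. We claim that
\begin{equation}\label{eq:flow}
\Prb(h\le\tau,\ v_h=v)\le(1+1/H)^{h-1}N(v)/K .
\end{equation}
For $h=1$ this is the definition of $v_1$. If it holds at step $h$, then the chain chooses any given round at step $h$ with probability at most $(1+1/H)^h/K$. A block $v'$ at step $h+1$ is the successor of at most $N(v')$ rounds, so \eqref{eq:flow} holds at step $h+1$.

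Summing \eqref{eq:flow} over the $HS$ empty blocks gives $\Prb(\tau\le H)\le3H^2S/K$. Each closed block contributes at most $3/K$ to $\Lambda$. Since $n_{j+1}\ge(1+\frac1{2H})n_j$, at most $1+2H\log_2K\le3H\iota$ blocks are closed at each $(h,s)$. Thus $\Lambda\le9H^2S\iota/K$, and \eqref{eq:final} gives $\Delta_i\le\eps$.

\paragraph{Step 4: zero-sum games.}
Let $V^\star_{i,h}(s)$ be the best-response value of player $i$ against the opponent's Markov output. We claim that $V^\star_{i,h}(s)\le\Vup_i(v)$ for every closed or empty block $v$ at $(h,s)$. It suffices to treat the minimizing block, and the empty case is trivial. By backward induction, $V^\star_{i,h+1}(s')\le\Vup_i(\nxt_k(s'))$ for all $k$ and $s'$. Hence $V^\star_{i,h}(s)\le\max_a\frac1{n_v}\sum_kQ_k(a)$, and \eqref{eq:up} gives the claim.

Lemma~\ref{lem:bracket} implies $\Vlo_1(v_1)+\Vlo_2(v_1)\le H$. The two players' gains from best responding are nonnegative, and their sum is
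\[
V^\star_{1,1}(s_1)+V^\star_{2,1}(s_1)-H\le\Delta_1+\Delta_2\le2\eps .
\]
This completes the proof of Theorem~\ref{thm:online}. \qed

\section{Discussion}

With a generative model or local access, the sample complexity of learning a Markov CCE is $H^4S\max_iA_i/\eps^2$ up to logarithmic factors, for any number of players. Online exploration is provably harder. Several gaps remain. For online learning of a zero-sum NE or a non-Markov CCE, we do not know whether $H^4$ can be lowered to $H^3$. For a Markov CCE, the online upper and lower bounds now agree in $S$, $A$ and $\eps$ but differ by $H^2$. Our lower bound uses polynomially many players and a small $\eps$, and it does not decide whether $S^2$ is needed for fixed $m$. We also do not know whether the factor $A^2$ for CE is necessary.

\appendix

\section{Proof of Theorem~\ref{thm:bandit}}\label{app:bandit}

\subsection{Two elementary facts}

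The function $y+y^2+\log(1-y)$ vanishes at $0$ and has derivative $y(1-2y)/(1-y)$. Hence
\begin{equation}\label{eq:log}
-\log(1-y)\le y+y^2\qquad\text{for }y\le1/2 .
\end{equation}
If $(Y_k)$ is adapted and $|Y_k|\le1/2$, this gives $\E_{k-1}e^{-Y_k-Y_k^2}\le1-\E_{k-1}Y_k\le e^{-\E_{k-1}Y_k}$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:mart}
\sum_{k\le n}\E_{k-1}Y_k\le\sum_{k\le n}(Y_k+Y_k^2)+\iota\qquad\text{for all }n .
\end{equation}
Next, the usual recursion for the sample variance gives $n\sigma^2(q_{1:n})=\sum_{k=2}^n\frac{k-1}k(q_k-c_k)^2$. Since $|x_k|\le\eta H\le1/2$, it follows that
\begin{equation}\label{eq:var}
\sum_{k\le n}x_k^2\le\tfrac14+2\eta^2n\,\sigma^2(q_{1:n}).
\end{equation}
To prove \eqref{eq:low}, take $Y_k=-x_k$ in \eqref{eq:mart}, apply \eqref{eq:var}, and divide by $\eta n$.

\subsection{Proof of inequality \eqref{eq:up}}

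Write $y_k=x_k+x_k^2$ and $X_k(a)=\eta(Q_k(a)-c_k)$.

\paragraph{Step 1: $U_n$ is an upper confidence bound.}
Fix $(b,a)$ and drop it from $I_k$ and $\rho_k$. Since $\pi_k(a)\ge w_k(b)p_k(a\mid b)$, we have $I_k\le\rho_k$. The variable $\rho_k\in[1,AT]$ is $\cF_{k-1}$-measurable, and $\E_{k-1}[I_kx_k]=w_k(b)X_k(a)$.

For each $R\in\{1,2,4,\dots\}$ with $R<2AT$, apply \eqref{eq:mart} to $Y_k=R^{-1}\one\{\rho_k\le R\}I_kx_k$. Here $|Y_k|\le1/2$ and $RY_k^2\le I_kx_k^2$. A union bound over $(b,a,R)$ has failure probability at most $2A^3Te^{-\iota}$. Outside the failure event, choose $R\in[\rho_n,2\rho_n)$ to obtain, for all $n\le T$ and all $(b,a)$,
\begin{equation}\label{eq:ucb}
\sum_{k\le n}w_k(b)X_k(a)\le\sum_{k\le n}I_ky_k+2\iota\rho_n=8\iota\,U_n(b,a).
\end{equation}

\paragraph{Step 2: growth of the potential.}
Let $\Phi(U)=\max_{p\in\Omega}\{\langle p,U\rangle+\sum_a\log p(a)\}$, so that $\Phi(0)\le0$. Let $p$ attain $\Phi(U)$, and let $u$ be a vector with $z_a=p(a)u(a)\le1/2$ for all $a$. For $p'\in\Omega$ put $t_a=p'(a)/p(a)$. First-order optimality gives $\langle p'-p,U\rangle\le\sum_a(1-t_a)$. Therefore
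\[
\langle p',U+u\rangle+\sum_a\log p'(a)\le\Phi(U)+\sum_a\big(t_az_a+1-t_a+\log t_a\big).
\]
The maximum of the $a$-th term over $t_a>0$ is $-\log(1-z_a)$. By \eqref{eq:log},
\begin{equation}\label{eq:stab}
\Phi(U+u)\le\Phi(U)+\sum_a(z_a+z_a^2).
\end{equation}
For the update in round $k$ and the pair $(b,a)$, we have $z=z'+z''$ with
\[
z'=p_k(a\mid b)I_k(b,a)\frac{y_k}{8\iota},\qquad z''=\frac14\Big(1-\frac{\rho_{k-1}(b,a)}{\rho_k(b,a)}\Big).
\]
The formula for $z''$ holds because $\rho_k=1/p_k$ whenever $\rho$ increases. The weights $p_k(a\mid b)I_k(b,a)$ are nonnegative and sum to one over $(b,a)$. Thus $|z'|\le1/4$ and $0\le z''\le1/4$, and
\[
z+z^2\le z'+2(z')^2+\tfrac32z'' .
\]
Since $1-t\le\log(1/t)$, the terms $z''$ of one pair sum over $k$ to at most $(1+\log(AT))/4\le\iota/4$. Now sum \eqref{eq:stab} over $k$ and $b$, and use $|y_k|\le\frac32|x_k|$:
\begin{equation}\label{eq:pot}
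8\iota\sum_b\Phi(U_n(b,\cdot))\le\sum_{k\le n}\Big(y_k+\frac{y_k^2}{4\iota}\Big)+3D\iota^2\le\sum_{k\le n}(x_k+2x_k^2)+3D\iota^2 .
\end{equation}

\paragraph{Step 3: comparison with $\phi$.}
Let $p^b\in\Omega$ mix the point mass at $\phi(b)$ with the uniform distribution, giving the latter weight $1/T$. Then
\[
X_k(\phi(b))\le\langle p^b,X_k\rangle+1/T,\qquad \langle p^b,U_n(b,\cdot)\rangle\le\Phi(U_n(b,\cdot))+A\iota .
\]
Average \eqref{eq:ucb} over $a\sim p^b$, sum over $b$, and apply \eqref{eq:pot} and \eqref{eq:var}:
\[
\sum_{k\le n}\sum_bw_k(b)X_k(\phi(b))\le\sum_{k\le n}(x_k+2x_k^2)+11D\iota^2+1\le\sum_{k\le n}x_k+4\eta^2n\,\sigma^2(q_{1:n})+13D\iota^2 .
\]
The centers $c_k$ cancel because $\sum_bw_k(b)=1$. Dividing by $\eta n$ gives \eqref{eq:up}. \qed

\section{Proof of Theorem~\ref{thm:lower}}

The game hides a chain of passwords. Each password unlocks a batch of bandit problems, and solving the batch reveals the next password. Every $J$-th password also opens a route to a group of rarely visited states, called a vault. In a Markov CCE, correct play in one vault forces the players to open a later vault, where they must again play correctly. So the learner must reach the end of the chain.

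Notation in this appendix is local to it. We take $C_0$ large enough for all the numerical inequalities below. Set
\begin{gather*}
Z=SHA,\quad W=\lfloor S/3\rfloor,\quad L=\lfloor H/4\rfloor,\quad J=\lfloor L/20\rfloor,\quad \ell=\lceil4\log_2(1/\eps)\rceil\le W,\\
M=\lfloor W/\ell\rfloor,\quad C=MJ,\quad \alpha=10^4\eps/H,\quad p=Z^{-5},\quad \kappa=Z^{-7},\quad \theta=Z^{-2}.
\end{gather*}

\subsection{Construction}

\paragraph{Hidden parameters.}
The following are drawn independently and uniformly:
\begin{itemize}
\item passwords $w_c\in\{0,1\}^\ell\setminus\{0\}$ for $c\in[C]$;
\item secrets $z_j\in\{0,1\}^\ell$ for $j\in[M]$;
\item actions $x_{h,c,s}\in[A]$ for $2\le h\le L+1$, $0\le c\le C$ and $s\in[W]$.
\end{itemize}

\paragraph{States and transitions.}
There are two absorbing states, \emph{good} and \emph{bad}, and $M$ \emph{corridor} states. The other states form layers, with layer $h$ used at step $h$. To \emph{advance} means to move to a uniformly random state of the next layer. The \emph{key}, defined below, is a function of the joint action with values in $\{0,\dots,C\}$.
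\begin{itemize}
\item Layer $1$ is the initial state. It advances with probability $1/2$. Otherwise it moves to corridor $\lfloor\mathrm{key}/J\rfloor$, or to bad if this number is $0$.
\item Each layer $h\in\{2,\dots,L+1\}$ has $W$ \emph{work states} $s\in[W]$. These advance with probability $1-1/(10L)$ and otherwise \emph{exit}. An exit leads to good with probability $\frac12+\alpha\one\{a_1=x_{h,\mathrm{key},s}\}$, and to bad otherwise. Here $a_1\in[A]$ is the action of player 1.
\item Layer $L+2$ is a single \emph{reader} state. It advances with probability $p$ and otherwise moves to bad.
\item Layer $L+3$ consists of the states $(j,t)\in[M]\times[\ell]$. Those with first coordinate $j$ form \emph{vault} $j$. Each has its own player, its \emph{keeper}, with actions $0$ and $1$. The state leads to good with probability $\frac12+\ell\alpha\one\{\text{the keeper plays }z_j(t)\}$, and to bad otherwise.
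\item Corridor $j$ waits until step $L+2$ and then moves to a uniform state of vault $j$.
\end{itemize}
At most $W+M+2\le S$ states are used at each step. Unused states lead to bad. Player 1 and the keepers earn $1$ in the good state at each step $h>H/2$, and nothing else. As $L+4\le H/2$, reaching good is always worth the same amount $R\ge H/2$ to them.

\paragraph{Sensors.}
All other players are \emph{sensors}, with actions $0$ and $1$. A sensor belongs to one state, in some layer $h\le L+2$, and her action has no effect elsewhere. She has a threshold $\tau\in[0,1]$ and an \emph{event}, which is a set of pairs consisting of a state of layer $h+1$ and a joint action. She earns $1$ at step $h+1$ if her event occurs. If she plays $0$ at her own state, she earns $\kappa\tau$, and probability $\kappa$ is transferred from advancing to moving to bad. There are three kinds.
\begin{itemize}
\item \emph{Registers.} Each state of layers $1,\dots,L+1$ has a sensor for every $(c,t)\in[C]\times[\ell]$. Her threshold is $\tau_c=\frac14+\frac c{4C}$. Her event is empty if $w_c(t)=0$. Otherwise it is that the \emph{release} (defined below) at the next layer is at least $c$. The $\ell$ actions with index $c$ form register $c$. The \emph{key} is the largest $c$ whose register equals $w_c$, or $0$ if there is none.
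\item \emph{Lists.} Each state of layer $h\in\{2,\dots,L\}$ has a sensor for every $(s,a)\in[W]\times[A]$, with threshold $0.01/W$. Her event is that the next state is work state $s$ and player 1 plays $a$ there. Let $\Gamma_s$ be the set of $a$ for which sensor $(s,a)$ plays $1$. The joint action \emph{passes test} $c\in\{0,\dots,C\}$ if all $|\Gamma_s|\le200$ and $x_{h+1,c,s}\in\Gamma_s$ for at least $W/10$ values of $s$.
\item \emph{Reports.} The reader has a sensor for every vault state $(j,t)$, with threshold $1/(2M\ell)$. Her event is that the next state is $(j,t)$ and its keeper plays $1$. The $\ell$ actions with index $j$ form report $j$.
\end{itemize}
At a work state, the \emph{release} is the maximum of the key and the numbers $\min\{c+1,C\}$ over all passed tests $c$. At the reader it is $Jj$ for the largest $j$ whose report equals $z_j$, or $0$ if there is none.

Each state has at most $Z$ sensors, and $m\le Z^2$. Since $Z\kappa\le p$, the transition probabilities are valid. The staggered thresholds $\tau_c$ adapt the averaging device used against brittle comparisons in \cite{DGP}.

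\subsection{A Markov CCE reveals the last secret}

Given a Markov policy, call vault $j$ \emph{solved} if, for every $t$, the keeper of $(j,t)$ plays $z_j(t)$ there with probability at least $0.99$.

\begin{lemma}\label{lem:forced}
In every Markov $\eps$-CCE, vault $M$ is solved.
\end{lemma}

\begin{proof}
For $2\le h\le L+2$, layer $h$ is reached with some probability $d_h\in[0.44,0.5]$, and its states are equally likely. So every state that has sensors is reached with probability at least $1/Z$.

\emph{Step 1: sensors compare correctly.} Let $\rho$ be the probability of a sensor's event when the policy acts at a uniform state of the next layer. Because the policy is Markov, switching from $0$ to $1$ at her state changes her expected payoff from that state by exactly $\kappa(\rho-\tau)$, whatever the others play there.

Call her \emph{decided} if $|\rho-\tau|\ge\theta$. Consider her deviation to the constant action $\one\{\rho>\tau\}$. The CCE condition shows that a decided sensor plays the other action with probability at most $\eps Z/(\kappa\theta)=\eps Z^{10}$. Hence at each state, with probability at least $1-\eps Z^{11}\ge0.99$, all its decided sensors play $\one\{\rho>\tau\}$. Call such a joint action \emph{regular}.

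\emph{Step 2: the key takes two values.} For $h\le L+1$, let $\rho_{h,c}$ be the probability that the release at a uniform state of layer $h+1$ is at least $c$. Let $c_h$ be the largest $c\in[C]$ with $\rho_{h,c}\ge\tau_c+\theta$, or $0$ if there is none. For $c\ge c_h+2$,
\[
\rho_{h,c}\le\rho_{h,c_h+1}<\tau_{c_h+1}+\theta\le\tau_c-\theta .
\]
So in a regular action at layer $h$, all registers $c\ge c_h+2$ are zero. If $c_h\ge1$, register $c_h$ equals $w_{c_h}$. The key of a regular action therefore lies in $\{c_h,c_h+1\}$. Since $\tau_c\le1/2$, we also have:
\begin{equation}\label{eq:copy}
\text{if every regular action at layer $h+1$ has release at least $c$, then }c_h\ge c .
\end{equation}
In particular $c_1\ge c_2\ge\dots\ge c_{L+1}$.

\emph{Step 3: the key grows by $J$.} Let $g_h$ be the probability that $a_1=x_{h,\mathrm{key},s}$ at a uniform state $s$ of work layer $h$. At each work state, some key $c$ has probability at least $0.495$. Let player 1 deviate to $x_{h,c,s}$ there. This changes only the outcomes of exits, so
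\[
\frac{R\alpha}{10L}\sum_{h=2}^{L+1}d_h(0.495-g_h)\le\eps .
\]
As $R\alpha\ge5000\eps$, the sum is at most $L/500$. Hence $\sum_hg_h\ge0.4L$, and at least $L/5$ work layers have $g_h\ge1/4$.

Take such a layer with $h\ge3$. For some $c\in\{c_h,c_h+1\}$ with $c\le C$, the probability that player 1 plays $x_{h,c,s}$ averages at least $0.12$ over $s$. It is then at least $0.02$ for at least $W/10$ states $s$. In a regular action at layer $h-1$, the list $\Gamma_s$ contains every action that has probability at least $0.02$ at $(h,s)$. It contains only actions that have probability above $0.005$. So test $c$ is passed, and \eqref{eq:copy} gives $c_{h-2}\ge\min\{c_h+1,C\}$.

At least $(L/5-1)/2\ge J$ of these layers have the same parity. Using them together with the monotonicity of $c_h$, we obtain
\begin{equation}\label{eq:gain}
c_1\ge\min\{c_{L+1}+J,\,C\}.
\end{equation}

\emph{Step 4: a later vault is opened.} Let $j$ be the largest solved vault, or $0$ if there is none, and suppose $j<M$. If $j\ge1$, report $j$ equals $z_j$ in every regular action at the reader. So $c_{L+1}\ge Jj$ by \eqref{eq:copy}, and $c_1\ge J(j+1)$ by \eqref{eq:gain}. By Step 2, some corridor $j'>j$ is entered with probability at least $0.2$.

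Suppose the keeper of $(j',t)$ errs with probability $e_t$. By always playing $z_{j'}(t)$ she gains at least $(0.2/\ell)\,\ell\alpha R\,e_t\ge1000\eps\,e_t$. Hence $e_t\le0.001$ for all $t$. So vault $j'$ is solved, contradicting the choice of $j$.
\end{proof}

\subsection{Passing one test is expensive}

Let $x_1,\dots,x_W$ be independent and uniform on $[A]$. A \emph{probe} $(s,a)$ returns nothing with probability $1-1/(10L)$. Otherwise it returns a bit with mean $\frac12+\alpha\one\{a=x_s\}$. Set
\[
n_0=\lfloor e^{-80}AL/\alpha^2\rfloor,\qquad N_0=\lfloor Wn_0/20\rfloor .
\]

\begin{lemma}\label{lem:product}
Suppose an algorithm makes at most $N_0$ adaptive probes and then outputs lists $\Gamma_s$ of size at most $200$. The probability that $x_s\in\Gamma_s$ for at least $W/10$ values of $s$ is at most $2^{-W}$.
\end{lemma}

\begin{proof}
We use a supermartingale product argument, in the spirit of \cite{Dru}. First consider one coordinate $x$ and at most $n_0$ probes. Compare with the null model in which every bit is fair. A probe at $a=x$ has Kullback--Leibler divergence at most $4\alpha^2/(10L)$ from the null to the true model, and other probes have none. Under the null, the expected number of probes at $x$, averaged over $x$, is at most $n_0/A$. The Pinsker and Jensen inequalities give
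\[
\Prb(x\in\Gamma)\le\frac{200}A+\sqrt{\frac{n_0\alpha^2}{5AL}}\le e^{-40}.
\]
Now let the one-coordinate algorithm stop after any number $t\le N_0$ of probes, and pay it $\exp(40\cdot\one\{x\in\Gamma\}-40t/n_0)$. The payment exceeds $1$ only if $x\in\Gamma$ and $t\le n_0$. Its expectation is therefore at most $2$.

Let $F(\omega)$ be the largest conditional expected payment attainable from the probe history $\omega$, so that $F(\emptyset)\le2$. In the problem with $W$ coordinates, the $x_s$ are independent given the transcript. The posterior of $x_s$ depends only on its own history $\omega_s$. A probe changes one history, and by the definition of $F$ it does not increase $F(\omega_s)$ in expectation. So $\prod_sF(\omega_s)$ is a supermartingale. At the end it dominates the conditional expectation of the product of the payments.

Let $Y$ be the number of $s$ with $x_s\in\Gamma_s$. We have shown that $\E\,e^{40Y-40N_0/n_0}\le2^W$. Markov's inequality gives $\Prb(Y\ge W/10)\le2^We^{2W-4W}\le2^{-W}$.
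\end{proof}

\subsection{The last secret stays hidden}

Let the learner play $N=CN_0$ episodes and then guess $z_M$. Divide the episodes into phases $c=0,\dots,C-1$ of $N_0$ episodes each. We compare the real interaction with two modified ones.

In the \emph{truncated} interaction, keys and releases in phase $c$ are computed while ignoring registers above $c$, tests $c'\ge c$, and reports $j$ with $Jj>c$. All keys and releases in phase $c$ are then at most $c$. A \emph{surprise} occurs if an ignored register equals its password, an ignored test is passed, or an ignored report equals its secret. The real and truncated interactions can be coupled to agree until the first surprise.

The \emph{ideal} interaction is the truncated one, except that in phase $c$ the vaults with $Jj>c$ lead to good with probability exactly $1/2$. In both interactions these vaults are reached only through the reader, with probability at most $p$ per episode. Fix the hidden parameters. By the chain rule, the divergence from the ideal transcript to the truncated one is at most $4Np\ell^2\alpha^2\le4pS^3H^2A\le4Z^{-2}$. So their total variation distance is at most $0.1$, and
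\begin{equation}\label{eq:hybrid}
\Prb_{\rm real}(\text{correct guess})\le\Prb_{\rm ideal}(\text{surprise})+\Prb_{\rm ideal}(\text{correct guess})+0.1 .
\end{equation}

Consider the ideal transcript up to the end of phase $c$, including all rewards. It is independent of the passwords $w_{c'}$ and actions $x_{\cdot,c',\cdot}$ with $c'>c$, and of the secrets $z_j$ with $Jj>c$. In particular, the final guess is correct with probability $2^{-\ell}$. Now fix an episode in phase $c$ and a step.
\begin{itemize}
\item A given ignored register or report matches with probability at most $2^{1-\ell}$.
\item A given test $c'>c$ is passed with probability at most $2^W(200/A)^{W/10}\le2^{-W}$.
\item Test $c$ at layer $h-1$ concerns the vector $(x_{h,c,s})_s$. Condition on all other hidden parameters. So far this vector has affected the transcript only through visits to layer $h$ in phase $c$. There are at most $N_0$ such visits, and each can be simulated with one probe. By Lemma~\ref{lem:product}, the test is passed with probability at most $2^{-W}$.
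\end{itemize}
There are at most $4NHC\le Z^7/\eps^2$ such opportunities in total. Each has probability at most $2^{1-\ell}\le2\eps^4$. So a surprise has probability at most $2Z^7\eps^2\le0.1$, and the right side of \eqref{eq:hybrid} is below $1/2$.

By Lemma~\ref{lem:forced}, a Markov $\eps$-CCE determines $z_M$ through the likelier action of each keeper. Averaged over the hidden parameters, the learner therefore outputs such a policy with probability below $1/2$. The same then holds for some fixed choice of the parameters. Finally,
\[
N=MJN_0=\Omega\Big(\frac{S}{\log(1/\eps)}\cdot H\cdot\frac{SAH^3}{\eps^2}\Big),
\]
which proves Theorem~\ref{thm:lower}. \qed

\end{document}
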